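# Below two matvecs per singular value: Sharp thresholds for nonsymmetric trace estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a real square matrix has spectral norm at most one and lies within nuclear-norm distance $\varepsilon$ of rank $r$. XTrace estimates its trace with error $O(\varepsilon)$ from slightly more than $2r$ matrix–vector products (matvecs). This paper studies what is possible on a smaller budget. For all fixed positive integers $r$ and $d$, worst-case error $O(\varepsilon^{1/d})$ is attainable with probability $3/4$ as $\varepsilon\to0$ if and only if the number of matvecs is at least $(1+1/d)r$. The lower bound covers every adaptive randomized algorithm, even with access to the transpose. The matching algorithm is a block Arnoldi method with noisy test vectors. It needs no transpose, but it assumes exact arithmetic and uses $\varepsilon$ to set the noise level. The bounds do not depend on the dimension of the matrix.

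## 1. Introduction

Variance-reduced trace estimators are most effective when the singular values of the input drop sharply. Epperly, Tropp, and Webber [1] showed that these estimators differ in how soon they profit from such a drop. If it occurs after the $r$th singular value, Hutch++ [2] needs about $3r$ matvecs and XTrace needs about $2r$. XNysTrace needs only about $r$, but it requires a positive-semidefinite (psd) input. This leaves a question about general matrices.

> **Spectral drop problem:** A square matrix is close to rank $r$. How accurately can its trace be estimated from $m$ matvecs when $r<m<2r$?

We show that a fraction of the available digits can be recovered in this range, and we identify the price. For each integer $d$, a fraction $1/d$ of the digits costs exactly $\lceil r/d\rceil$ matvecs beyond the first $r$.

### 1.1. The model and existing estimators

For $r\ge1$ and $0<\varepsilon\le1$, let $\mathsf M(r,\varepsilon)$ contain the real square matrices, of any size $N$, that satisfy
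$$\|A\|\le1\qquad\text{and}\qquad\|A-[\![A]\!]_r\|_*\le\varepsilon .$$
Here $[\![A]\!]_r$ is a best rank-$r$ approximation. An algorithm is given $N,r,\varepsilon$, makes $m$ exact queries $x\mapsto Ax$, and returns a number $\widehat{\operatorname{tr}}$. It may be randomized, adaptive, and biased, and it may perform any measurable computation.

Let $e_m(r,\varepsilon)$ be the infimum of the numbers $\eta$ for which some algorithm achieves
$$\mathbb P\{|\widehat{\operatorname{tr}}-\operatorname{tr}A|\le\eta\}\ge3/4\qquad\text{for every }A\in\mathsf M(r,\varepsilon).$$
Define $\tilde e_m(r,\varepsilon)\le e_m(r,\varepsilon)$ in the same way, allowing each query to use either $A$ or its transpose $A^*$.

The XTrace bound [1, Thm. 1.1] gives $e_m(r,\varepsilon)=O(\varepsilon)$ when $m\ge2r+8$. When $m\le2r$, the worst-case error of XTrace does not tend to zero with $\varepsilon$. Indeed, apply it with Gaussian test vectors to an orthogonal projector of rank $r$. The output is $m/2-1$ plus a positive function that is homogeneous of degree two in the test vectors, so it almost surely differs from $r$.

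### 1.2. A noisy Arnoldi estimator

XTrace spends half of its matvecs finding a basis and the other half applying $A$ to that basis. Arnoldi iteration uses each matvec for both purposes, but it can stall near an invariant subspace. We add a little noise to the test vectors so that new directions keep appearing.

**Algorithm 1.1 (Noisy Arnoldi).** Choose integers $1\le b\le k\le N$ and a noise level $\tau>0$. Let $\omega_0,\dots,\omega_k$ be independent standard normal vectors.

1. For $j=1,\dots,k+b$, compute $Ax_j$, where
$$x_j=\begin{cases}\omega_j,&j\le b,\\ q_{j-b}+\tau\omega_j,&b<j\le k,\\ q_{j-b},&j>k.\end{cases}$$
If $j\le k$, extend the orthonormal family $q_1,\dots,q_{j-1}$ by a vector $q_j$ so that its span contains $Ax_j$.
2. Return $\widehat{\operatorname{tr}}_{\rm NA}=\sum_{j=1}^kq_j^*(Ax_{j+b})$.

The cost is $k+b$ matvecs. Writing $Q=[q_1\ \cdots\ q_k]$, one further matvec gives the variant
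$$\widehat{\operatorname{tr}}_{\rm U}=\widehat{\operatorname{tr}}_{\rm NA}+\omega_0^*(I-QQ^*)A\omega_0 .$$

### 1.3. Theoretical guarantees

**Theorem 1.1 (Thresholds).** *Fix positive integers $m,r,d$. Then*
$$e_m(r,\varepsilon)=O(\varepsilon^{1/d})\ \text{ as }\varepsilon\to0\qquad\text{if and only if}\qquad m\ge(1+1/d)\,r .$$
*The same equivalence holds for $\tilde e_m(r,\varepsilon)$.*

This theorem follows from two nonasymptotic results. The first is the main contribution of the paper.

**Theorem 1.2 (Lower bounds).** *There is an absolute constant $c>0$ such that the following hold for all $r\ge1$, $0<\varepsilon\le1$, and $0<\theta\le1/2$.*

*(a) If $m<2r$, then $\tilde e_m(r,\varepsilon)\ge c\,r^{-1}\varepsilon^{1/2}$.*

*(b) If $m\le(1+\theta)r$, then $e_m(r,\varepsilon)\ge c\,r^{-1}\varepsilon^{\theta}$.*

*(c) If $m\le(1+\theta)r$, then $\tilde e_m(r,\varepsilon)\ge c\,\theta\, r^{-16}\varepsilon^{\theta}$.*

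**Theorem 1.3 (Upper bounds).** *Let $d$ be a positive integer.*

*(a) If $m\ge(1+1/d)r$, then $e_m(r,\varepsilon)\le144\,r^2\varepsilon^{1/d}$.*

*(b) Let $b\ge4$, $k=bd\le N$, and $r=k-2$. For every $A\in\mathbb R^{N\times N}$ and $\tau>0$, the estimator $\widehat{\operatorname{tr}}_{\rm U}$ is unbiased, and*
$$\operatorname{Var}[\widehat{\operatorname{tr}}_{\rm U}]\le\tau^2\|A\|_{\rm F}^2+6r\,(1+\tau^{-2})^{d-1}\,\|A-[\![A]\!]_r\|_{\rm F}^2 .$$

Sufficiency in Theorem 1.1 is Theorem 1.3(a). For necessity, suppose that $m<(1+1/d)r$. When $d=1$, use Theorem 1.2(a). When $d\ge2$, use Theorem 1.2(c) with some $\theta\in(0,1/d)$ for which $m\le(1+\theta)r$.

### 1.4. Consequences and limitations

For $r\ge2$, the theorems determine the optimal error at the following budgets, with or without the transpose, up to factors polynomial in $r$.

| Matvecs | Optimal error |
|---|---|
| $3r/2\le m<2r$ | $\varepsilon^{1/2}$ |
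| $m=r+r/d$, where $d\ge2$ divides $r$ | $\varepsilon^{1/d}$ |
| $m=r+1$ | $\varepsilon^{1/r}$ |

Thus three quarters of the XTrace budget buys half of the digits. The exponent then stays at $1/2$ until the budget reaches $2r$.

The bounds do not match at every budget. If $m=r+b$, where $0<b<r/2$ does not divide $r$, they only place the optimal exponent between $1/\lceil r/b\rceil$ and $b/r$. The powers of $r$ are not optimized. The lower bounds use nonsymmetric matrices, and rounding errors are not analyzed.

### 1.5. Earlier work

Hutch++ [2] combines low-rank approximation with Monte Carlo estimation of the residual, and XTrace [1] raises the approximation rank from about $m/3$ to about $m/2$. Hallman [3] deflates a larger space built from the same two batches of matvecs. Chen and Hallman [4] use block Krylov spaces for traces of functions of symmetric matrices. See [5] for a recent survey.

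Lower bounds for trace estimation [2, 6, 7, 8] measure the error against the trace or a Schatten norm of the whole matrix. They determine the number of queries at best up to a constant factor, so they do not distinguish $r$ from $2r$. The reduction of adaptive algorithms to block Krylov methods [9, 10] also enlarges the number of matvecs. To our knowledge, the tradeoff in Theorem 1.1 is new.

Several ingredients have precedents. Gaussian conditioning under adaptive queries is standard [11, 12]. Meyer, Musco, and Musco [13] proposed random perturbations to help single-vector Krylov methods with repeated singular values. Bounds for small-block Krylov methods contain an inverse gap raised to a power proportional to the depth [14, 15, 16], which parallels the factor $(1+\tau^{-2})^{d-1}$ above. Section 4 extends the range-finder analysis of [17], and Section 3 borrows the idea of a slowly varying metric from Hörmander [18, §1.4].

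### 1.6. Outline and notation

Section 2 proves parts (a) and (b) of Theorem 1.2, and Section 3 proves part (c). Section 4 proves Theorem 1.3.

The spectral, Frobenius, and nuclear norms are $\|\cdot\|$, $\|\cdot\|_{\rm F}$, and $\|\cdot\|_*$. The volume $\operatorname{vol}(X)=\det(X^*X)^{1/2}$ is the product of the distances from each column of $X$ to the span of its predecessors. The letters $c,C$ denote positive absolute constants that may change between occurrences. Throughout, $\zeta:=\varepsilon/r$.

## 2. Gaussian hard instances

### 2.1. Preliminaries

To prove a lower bound of $c\eta$, it suffices to construct a random matrix $A$ with two properties:

- $A/C\in\mathsf M(r,\varepsilon)$ with probability at least $0.99$.
- Every deterministic algorithm has $|\widehat{\operatorname{tr}}-\operatorname{tr}A|<\eta$ with probability at most $1/2$.

This follows by rescaling and averaging over the random seed, since $0.99\cdot3/4>1/2$. Our instances have $N>m$. We may therefore assume that the vectors applied to $A$ are orthonormal, and likewise for $A^*$. The *transcript* is the list of queries and responses.

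**Fact 2.1.** *Let $G$ have iid centered normal entries, and let a deterministic algorithm query $G$ and $G^*$ adaptively. Let $\Pi$ and $\Pi'$ project orthogonally onto the complements of the vectors applied to $G$ and $G^*$, respectively. Given the transcript, $G$ is distributed as a known matrix plus $\Pi'G'\Pi$, where $G'$ is an independent copy of $G$.*

This follows by induction, because each query reveals an orthogonal component of the remaining Gaussian matrix.

We need two other standard facts. First, a matrix with at most $N$ rows and columns and iid $\mathcal N(0,1/N)$ entries has expected norm at most $2$. Hence its norm exceeds $K:=800$ with probability at most $1/400$. Second, a noncentral chi-square variable stochastically dominates the central one. Hence, for any mean vector $a$,
$$\mathbb E\|g\|^{-2}\le\frac1{n-2}\qquad\text{when }g\sim\mathcal N(a,I_n)\text{ and }n\ge3. \tag{2.1}$$

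### 2.2. The square-root barrier

*Proof of Theorem 1.2(a).* Let $N=2r$, and partition a matrix $G$ with iid $\mathcal N(0,1/N)$ entries into $r\times r$ blocks. Set
$$A=\begin{bmatrix}\sqrt\zeta\,G_{11}&2KI+G_{12}\\ \zeta\,G_{21}&\sqrt\zeta\,G_{22}\end{bmatrix}.$$
If $\|G\|\le K$, then $\|A\|\le6K$, and the Schur complement
$$\zeta\big(G_{21}-G_{22}(2KI+G_{12})^{-1}G_{11}\big)$$
has nuclear norm at most $2Kr\zeta$. Subtracting it from the lower-left block leaves a matrix of rank $r$. Thus $A/(6K)\in\mathsf M(r,\varepsilon)$.

Apart from a known summand, $A$ equals $\operatorname{diag}(I,\sqrt\zeta I)\,G\operatorname{diag}(\sqrt\zeta I,I)$. A query to $A$ or $A^*$ is therefore equivalent to a query to $G$ or $G^*$. Since $m<N$, the ranges of the projectors in Fact 2.1 share a nonzero vector. Given the transcript, $\operatorname{tr}A=\sqrt\zeta\operatorname{tr}G$ is normal with variance $\zeta\|\Pi\Pi'\|_{\rm F}^2/N\ge\zeta/N$. We conclude that
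$$\tilde e_m(r,\varepsilon)\ge c\sqrt{\zeta/r}=c\,r^{-1}\varepsilon^{1/2}. \tag{2.2}$$
∎

### 2.3. A hidden eigenvalue cluster

The next instance is a perturbation of a rank-$r$ matrix whose nonzero eigenvalues lie within $O(\delta)$ of $1$. To find the trace with error well below $\delta$, the span of the queries $X$ must nearly contain the range of that matrix. Then $(A-I)X$ has volume at most about $\delta^r$. We show that adaptive queries cannot push this volume much below $\zeta^{m-r}$.

*Proof of Theorem 1.2(b).* By adding queries, assume that $r\le m<2r$. Put $\delta=c_0\zeta^\theta$ for a small absolute constant $c_0$. It suffices to prove a lower bound of $c\delta/\sqrt r$. This follows from (2.2) if $\delta<\zeta$, so assume that $\delta\ge\zeta$.

Let $N=6r$. Draw independent matrices $B\in\mathbb R^{r\times r}$, $H\in\mathbb R^{r\times5r}$, $F\in\mathbb R^{5r\times r}$, and $E\in\mathbb R^{5r\times N}$ with iid $\mathcal N(0,1/N)$ entries. Define
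$$A=\begin{bmatrix}I\\F\end{bmatrix}\begin{bmatrix}I+\delta B-HF&H\end{bmatrix}+\zeta\begin{bmatrix}0\\E\end{bmatrix}.$$
With probability at least $0.99$, all four matrices have norm at most $K$. In that case, $A/C\in\mathsf M(r,\varepsilon)$.

Split the orthonormal query matrix $X$ into its first $r$ rows $X_1$ and its remaining rows $X_2$. Set
$$Z=X_2-FX_1,\qquad Y=X_1+\delta BX_1+HZ,\qquad W=\begin{bmatrix}Y\\ \zeta X\end{bmatrix}.$$
Then
$$AX=\begin{bmatrix}Y\\ [F\ \ E]\,W\end{bmatrix},\qquad (A-I)X=\begin{bmatrix}Y-X_1\\F(Y-X_1)-Z+\zeta EX\end{bmatrix}. \tag{2.3}$$

*Step 1: A volume inequality.* Condition on $B,H,HF,HE$. Let $U\in\mathbb R^{5r\times4r}$ be an orthonormal basis for $\ker H$. The matrix $G=U^*[F\ \ E]$ still has iid $\mathcal N(0,1/N)$ entries. The column $w_j$ of $W$ is now a known function of $x_j$, and observing $Ax_j$ is equivalent to observing $Gw_j$.

Let $p_j$ be the distance from $w_j$ to the span of the preceding columns of $W$. Define $h_j$ likewise for $(A-I)X$. Given the first $j-1$ responses, Fact 2.1 shows that $[0\ \ U^*](A-I)x_j$ is normal with covariance $p_j^2I_{4r}/N$. Projecting away its $j-1$ predecessors leaves a vector of norm at most $h_j$, in a space of dimension at least $4r-m+1\ge2r+2$.

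By (2.1), the conditional mean of $p_j^2/h_j^2$ is at most $N/(2r)=3$. The product of these ratios therefore has mean at most $3^m$. With probability at least $0.99$,
$$\operatorname{vol}(W)\le10\cdot3^{m/2}\operatorname{vol}((A-I)X). \tag{2.4}$$

*Step 2: The queries miss part of the range.* Suppose that (2.4) and the four norm bounds hold. We claim that
$$\text{there is no $r$-dimensional subspace of $\mathbb R^m$ on which }\|Zz\|\le\delta\|z\|. \tag{2.5}$$
On such a subspace, (2.3) would give $\|(A-I)Xz\|\le C\delta\|z\|$. Since $\|A-I\|\le C$, it would follow that $\operatorname{vol}((A-I)X)\le C^m\delta^r$.

On the same subspace,
$$\|z\|\le(1+K)\|X_1z\|+\delta\|z\|\qquad\text{and}\qquad\|Yz\|\ge\|X_1z\|-2K\delta\|z\|.$$
For small $c_0$, the matrix $W$ thus has $r$ singular values of size at least $c$. All of its singular values are at least $\zeta$, so
$$\operatorname{vol}(W)\ge c^r\zeta^{m-r}\ge(c\zeta^\theta)^r.$$
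Because $m<2r$, inequality (2.4) now yields $\zeta^\theta\le C\delta$. This is false when $c_0$ is small enough, which proves (2.5).

*Step 3: The trace remains uncertain.* Condition instead on $F$ and $E$. By (2.3), the algorithm is now applying the Gaussian matrix $[B\ \ H]$ to the columns of
$$T=\begin{bmatrix}\delta X_1\\Z\end{bmatrix}.$$
Moreover, $\operatorname{tr}A$ equals $\delta\operatorname{tr}B$ plus a known number. Let $\Pi=I-TT^\dagger$ and $J=[I_r\ \ 0]^*$. Given $F$, $E$, and the transcript, Fact 2.1 shows that $\operatorname{tr}A$ is normal with variance $\delta^2\|\Pi J\|_{\rm F}^2/N$.

Suppose that $\|\Pi J\|\le1/2$. For $a\in\mathbb R^r$, the vector $z=T^\dagger Ja$ satisfies $\|\delta X_1z-a\|\le\|a\|/2$ and $\|Zz\|\le\|a\|/2$. Hence $a\mapsto z$ is injective, and $\|Zz\|\le\delta\|X_1z\|\le\delta\|z\|$. This contradicts (2.5).

The conditional standard deviation is therefore at least $\delta/(2\sqrt N)$, except on an event of probability $0.02$. The bound on the normal density gives
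$$\mathbb P\{|\widehat{\operatorname{tr}}-\operatorname{tr}A|<\eta\}\le0.02+2\eta\sqrt N/\delta .$$
Take $\eta=\delta/(5\sqrt N)$. ∎

## 3. Algorithms that use the transpose

The conditioning in Section 2.3 fails when both $A$ and $A^*$ can be queried. We replace the Gaussian instance by the uniform distribution on a thin neighborhood of a set of oblique projectors.

In this section, $N=3r$ and $P_0=\operatorname{diag}(I_r,0)$. We fix $\delta\in[\zeta,1]$; no constant depends on $\delta$ or $\zeta$. The symbol $|\mathsf S|$ denotes Lebesgue measure in the affine space under discussion.

### 3.1. A family of local norms

When $\|A-P_0\|\le1/4$, the resolvent $(zI-A)^{-1}$ has norm at most $4$ on the circle $|z-1|=1/2$. Define the spectral projectors
$$P=P(A)=\frac1{2\pi\mathrm i}\oint_{|z-1|=1/2}(zI-A)^{-1}\,dz,\qquad\bar P=I-P .$$
The resolvent identity gives $\|P-P_0\|\le4\|A-P_0\|$. For $\gamma\in[\zeta,1]$, introduce the norm
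$$\nu_{A,\gamma}(M)=\frac{\|PMP\|}\delta+\frac{\|PM\bar P\|}\gamma+\frac{\gamma\|\bar PMP\|}\zeta+\frac{\|\bar PM\bar P\|}\zeta .$$

All four weights are at least one, so $\|M\|\le\nu_{A,\gamma}(M)$. The product of the off-diagonal weights is $1/\zeta$, which dominates both diagonal weights. Block multiplication then shows that $\nu_{A,\gamma}$ is submultiplicative. If $R$ commutes with $P$, multiplication by $R$ on either side increases this norm by a factor of at most $\|R\|$.

We also define
$$\rho(A)=\|A-P_0\|+\nu_{A,\gamma}(A-P)=\|A-P_0\|+\frac{\|(A-I)P\|}\delta+\frac{\|A\bar P\|}\zeta ,$$
which does not depend on $\gamma$.

**Lemma 3.1 (Slow variation).** *Suppose that $\rho(A)\le1/8$ and $h:=\nu_{A,\gamma}(\Delta)\le1/32$. Put $A'=A+\Delta$. The norms $\nu_{A,\gamma}$ and $\nu_{A',\gamma}$ agree within a factor $(1+32h)^4$, and $\rho(A')\le\rho(A)+Ch$.*

*Proof.* Write $\nu,\nu'$ for the two norms, $P'$ for $P(A')$, and $R,R'$ for the resolvents on the circle. The series $R'-R=\sum_{j\ge1}(R\Delta)^jR$ gives $\nu(R'-R)\le32h$. Integrating, $\nu(P'-P)\le16h$.

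The matrix $W=P'P+\bar P'\bar P$ satisfies
$$WP=P'W\qquad\text{and}\qquad W-I=(P'-P)(P-\bar P).$$
Thus $\nu(W-I)\le16h$, and a Neumann series gives $\nu(W^{-1}-I)\le32h$. Conjugation by $W$ or $W^{-1}$ consequently changes each of $\nu$ and $\|\cdot\|$ by a factor of at most $(1+32h)^2$.

Now $P'M\bar P'=WP(W^{-1}MW)\bar PW^{-1}$, and the same relation holds for the other three blocks. This proves the comparison of norms. Finally,
$$\rho(A')\le\|A-P_0\|+h+(1+32h)^4\big(\nu(A-P)+17h\big)\le\rho(A)+Ch.$$
∎

### 3.2. The hard distribution

For $0<t\le1/8$, let $\mathsf S_t=\{A:\rho(A)\le t\}$. This set is compact and contains a neighborhood of $P_0$.

**Lemma 3.2 (Volume doubling).** *There is an absolute constant $t_0\in(0,1/16]$ such that $|\mathsf S_{2t_0}|\le C^{N^2}|\mathsf S_{t_0}|$. Moreover, each $A\in\mathsf S_{2t_0}$ has a representation*
$$A=S\operatorname{diag}(I+Z_{11},Z_{22})\,S^{-1},\qquad P=SP_0S^{-1}, \tag{3.1}$$
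*with $\|S\|,\|S^{-1}\|\le2$, $\|Z_{11}\|\le\delta$, and $\|Z_{22}\|\le\zeta$.*

*Proof.* Partition matrices according to $P_0$, and let $Z_{\rm d},Z_{\rm o}$ be the block-diagonal and off-diagonal parts of $Z$. Define
$$\Psi(Z)=S(P_0+Z_{\rm d})S^{-1},\qquad S=I+Z_{\rm o}.$$
Let $\mathsf Z$ be the convex set where $\|Z_{11}\|\le\delta$, $\|Z_{22}\|\le\zeta$, and $\|Z_{12}\|,\|Z_{21}\|\le1$. For all $t$ below an absolute constant, we claim that
$$\Psi(ct\,\mathsf Z)\subseteq\mathsf S_t\subseteq\Psi(8t\,\mathsf Z). \tag{3.2}$$

The first inclusion holds because $P(\Psi(Z))=SP_0S^{-1}$ for small $Z$. For the second, take $A\in\mathsf S_t$ and set $Z_{21}=P_{21}P_{11}^{-1}$ and $Z_{12}=\bar P_{12}\bar P_{22}^{-1}$. Both have norm at most $8t$, and $PS=SP_0$. Hence $S^{-1}AS$ is block diagonal. The definition of $\rho$ gives $\|Z_{11}\|\le4t\delta$ and $\|Z_{22}\|\le4t\zeta$. This proves (3.2) and (3.1).

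The derivative of $\Psi$ at $Z$ is
$$H\mapsto SH_{\rm d}S^{-1}+H_{\rm o}S^{-1}\Psi(Z)-\Psi(Z)H_{\rm o}S^{-1}.$$
At $Z=0$, it is a Frobenius-norm isometry that changes the sign of $H_{12}$. For small $\|Z\|$, it differs from that isometry by at most $C\|Z\|$ in operator norm. Thus, for small $t_0$, the map $\Psi$ distorts Frobenius distances on $16t_0\mathsf Z$ by a factor of at most $2$. The volume bound follows from (3.2). ∎

Divide $[t_0,2t_0]$ into $N^2$ equal intervals. By Lemma 3.2, one of these intervals $[t,t']$ satisfies
$$|\mathsf S'|\le C|\mathsf S|,\qquad\text{where }\mathsf S:=\mathsf S_t\text{ and }\mathsf S':=\mathsf S_{t'}. \tag{3.3}$$
The hard instance is drawn uniformly from $\mathsf S$. It always satisfies $A/2\in\mathsf M(r,\varepsilon)$, since $\|A\|\le9/8$, $\operatorname{rank}(AP)\le r$, and $\|A\bar P\|_*\le2r\zeta/8$.

### 3.3. Undetectable perturbations

Fix a deterministic algorithm and a number $j\le m<2r$ of queries. Let $X$ and $Y$ collect the vectors applied so far to $A$ and $A^*$. The matrices that produce a given transcript form an affine space $\mathsf F$ parallel to
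$$\mathsf L=\{\Delta:\Delta X=0,\ Y^*\Delta=0\}.$$
The next result takes the place of Fact 2.1. A linear function of $A$ cannot be predicted much more accurately than the amount by which small perturbations in $\mathsf L$ can change it.

**Proposition 3.3 (Anticoncentration).** *Suppose that the transcript measurably determines a number $\gamma\in[\zeta,1]$, a linear map $f$ into a Euclidean space, and a vector $g$. Put*
$$w(A)=\max\{\|f(\Delta)\|:\Delta\in\mathsf L,\ \nu_{A,\gamma}(\Delta)\le1\}.$$
*For $A$ uniform on $\mathsf S$ and every $s>0$,*
$$\mathbb P\{\|f(A)-g\|<s\,w(A)\}\le Cr^4s .$$

*Proof.* We use an elementary fact. Let $\mathsf K$ be a symmetric convex body of dimension $n$, and let $\ell$ be a linear functional with maximum $a>0$ on $\mathsf K$. Then any slab $\{|\ell-\ell_0|<ua\}$ contains at most a fraction $nu$ of $\mathsf K$. Indeed, joining a section $\{\ell=\text{const}\}$ to a maximizer and a minimizer of $\ell$ gives a double cone inside $\mathsf K$. Comparing volumes shows that the density of $\ell$ under the uniform measure is at most $n/(2a)$.

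Let $\mathsf B\subseteq\mathsf S$ be the event in question, and fix a transcript. Set $\mu=1+N^{-2}$, $h=cN^{-2}$, and
$$\mathsf K_A=\{\Delta\in\mathsf L:\nu_{A,\gamma}(\Delta)\le h\}.$$
If $c$ is small enough, Lemma 3.1 shows that whenever $A\in\mathsf S$ and $A'\in A+\mathsf K_A$,
$$A'\in\mathsf S'\qquad\text{and}\qquad\mu^{-1}\mathsf K_{A'}\subseteq\mathsf K_A\subseteq\mu\mathsf K_{A'}.$$
In particular, $|\mathsf K_A|\ge|\mathsf K_{A'}|/\mathrm e$. By Fubini's theorem,
$$|\mathsf B\cap\mathsf F|=\int_{\mathsf S'\cap\mathsf F}\int_{\mathsf B\cap\mathsf F}\frac{\mathbf 1\{A'-A\in\mathsf K_A\}}{|\mathsf K_A|}\,dA\,dA' .$$

For fixed $A'$, each contributing matrix has the form $A=A'+\Delta$, where $\Delta\in\mu\mathsf K_{A'}$ and
$$\|f(A')-g+f(\Delta)\|<(s/h)\max_{\mu\mathsf K_{A'}}\|f\|.$$
Apply the slab bound to the component of $f$ in a direction that attains this maximum. These perturbations $\Delta$ occupy a volume of at most $N^2(s/h)\,\mathrm e\,|\mathsf K_{A'}|$. Therefore
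$$|\mathsf B\cap\mathsf F|\le CN^4s\,|\mathsf S'\cap\mathsf F|. \tag{3.4}$$

Each affine space for $i-1$ queries is partitioned into parallel affine spaces by the $i$th response. We may thus integrate (3.4) over the responses in reverse order, obtaining $|\mathsf B|\le CN^4s|\mathsf S'|$. Now use (3.3). ∎

### 3.4. The complete lower bound

*Proof of Theorem 1.2(c).* Set $\kappa=c_1r^{-5}$ for a small absolute constant $c_1$, and put $\delta=\kappa^2\zeta^\theta/2$. If $\delta<2r\zeta$, then (2.2) gives
$$\tilde e_m(r,\varepsilon)\ge c\,\delta r^{-3/2}\ge c\,r^{-12}\varepsilon^\theta,$$
which suffices. Assume from now on that $\delta\ge2r\zeta$.

*Step 1: Volume inequalities.* Put $T=P+\zeta\bar P$. Suppose that the next query applies $A$ to $x$, and let $X_-,Y_-$ hold the earlier queries. Let $\Pi$ project orthogonally onto the complement of $\operatorname{range}((A-I)X_-)$. In Proposition 3.3, take $\gamma=\zeta$, $f(\Delta)=\Pi\Delta x$, and $g=\Pi x$.

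The range of $\bar P$ has dimension $2r>m-1$. It therefore contains a unit vector $u$ with $\Pi u=u$ and $Y_-^*u=0$. Choose a unit vector $z$ with $z^*TX_-=0$ and
$$z^*Tx=p:=\operatorname{dist}(Tx,\operatorname{range}(TX_-)).$$
The perturbation $\Delta=uz^*T$ lies in $\mathsf L$. It satisfies $\|f(\Delta)\|=p$ and $\nu_{A,\zeta}(\Delta)=\|z^*P\|+\|z^*\bar P\|\le4$. Hence $w(A)\ge p/4$. Except with probability $Cr^4\kappa$,
$$\operatorname{dist}\big((A-I)x,\operatorname{range}((A-I)X_-)\big)\ge8\kappa p .$$
The transposed argument, with $\gamma=1$, treats a query to $A^*$.

Let the final query matrices $X,Y$ have $m_1,m_2$ columns, where $m_1+m_2=m$. Take a union bound and multiply the distances. For small $c_1$, with probability at least $3/4$,
$$\operatorname{vol}((A-I)X)\ge(8\kappa)^{m_1}\operatorname{vol}(TX),\qquad\operatorname{vol}((A-I)^*Y)\ge(8\kappa)^{m_2}\operatorname{vol}(T^*Y). \tag{3.5}$$

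*Step 2: Principal angles.* Assume (3.5), and use the representation (3.1). Let $\hat X,\hat Y$ be orthonormal bases for the ranges of $S^{-1}X$ and $S^*Y$. The ratio of volumes in each inequality of (3.5) depends only on the range of the query matrix. We also have
$$(A-I)S=S\operatorname{diag}(Z_{11}/\delta,\,Z_{22}-I)\operatorname{diag}(\delta I,I),\qquad TS=S\operatorname{diag}(I,\zeta I).$$
The matrices $S$, $S^{-1}$, and $\operatorname{diag}(Z_{11}/\delta,Z_{22}-I)$ have norm at most $2$. It follows that
$$\operatorname{vol}(\operatorname{diag}(\delta I,I)\hat X)\ge\kappa^{m_1}\operatorname{vol}(\operatorname{diag}(I,\zeta I)\hat X). \tag{3.6}$$

Let $\hat X_1$ be the first $r$ rows of $\hat X$. Diagonalize $\hat X_1\hat X_1^*=\sum_{i=1}^r\cos^2\phi_i\,a_ia_i^*$ with $\phi_i\in[0,\pi/2]$. By Sylvester's determinant identity, the squared volumes in (3.6) are
$$\prod_{i=1}^r(\sin^2\phi_i+\delta^2\cos^2\phi_i)\qquad\text{and}\qquad\zeta^{2(m_1-r)}\prod_{i=1}^r(\cos^2\phi_i+\zeta^2\sin^2\phi_i).$$
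Consequently,
$$\prod_{i=1}^r\lambda_i\ge\kappa^{m_1}\zeta^{m_1-r},\qquad\text{where}\quad\lambda_i:=\left(\frac{\sin^2\phi_i+\delta^2\cos^2\phi_i}{\cos^2\phi_i+\zeta^2\sin^2\phi_i}\right)^{1/2}\le\frac1\zeta .$$
Define $a_i',\phi_i',\lambda_i'$ from $\hat Y$ in the same way. They satisfy the same inequality with $m_2$ in place of $m_1$. Multiplying the two bounds gives
$$\prod_{i=1}^r\lambda_i\lambda_i'\ge\kappa^m\zeta^{m-2r}\ge(\kappa^2\zeta^{\theta-1})^r=(2\delta/\zeta)^r. \tag{3.7}$$

The matrix with entries $(a_i^*a_j')^2$ is doubly stochastic. By Birkhoff's theorem, it is a convex combination of at most $r^2$ permutation matrices. Hence some permutation $\pi$ has $|a_i^*a'_{\pi(i)}|\ge1/r$ for every $i$. By (3.7), one of these matched pairs satisfies
$$|a^*a'|\ge1/r\qquad\text{and}\qquad\lambda\lambda'\ge2\delta/\zeta , \tag{3.8}$$
where we have dropped the indices.

*Step 3: A perturbation that changes the trace.* Since $\lambda,\lambda'\le1/\zeta$, both are at least $2\delta$. The definition of $\lambda$ now gives
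$$\sin^2\phi\ge(\lambda^2-\delta^2)\cos^2\phi\ge\tfrac34\lambda^2\cos^2\phi.$$
Thus $\sin\phi>0$ and $\cot\phi\le2/(\sqrt3\lambda)$, and likewise for $\phi'$. The numbers $\alpha=\delta\cot\phi$ and $\beta=\delta\cot\phi'$ therefore satisfy
$$\alpha\le1,\qquad\beta\le1,\qquad\alpha\beta\le\delta\zeta .$$

Define
$$v=\frac{I-\hat X\hat X^*}{\sin^2\phi}\begin{bmatrix}a\\0\end{bmatrix},\qquad v'=\frac{I-\hat Y\hat Y^*}{\sin^2\phi'}\begin{bmatrix}a'\\0\end{bmatrix}.$$
The top blocks of these vectors are $a$ and $a'$, and their bottom blocks have norms $\cot\phi$ and $\cot\phi'$. So the $(1,1)$, $(1,2)$, $(2,1)$, and $(2,2)$ blocks of $\delta v'v^*$ have norms $\delta$, $\alpha$, $\beta$, and $\alpha\beta/\delta\le\zeta$. By (3.8), the matrix $\Delta=\delta Sv'v^*S^{-1}$ satisfies
$$\Delta X=0,\qquad Y^*\Delta=0,\qquad|\operatorname{tr}\Delta|\ge\delta/r-\zeta\ge\delta/(2r).$$

Let $n=\lceil1/\theta\rceil$, and consider the grid $\Gamma=\{\zeta^{i/n}:0\le i\le n\}$. Consecutive grid points differ by a factor of at most $\zeta^{-\theta}\le1/\delta$. Choose the smallest $\gamma\in\Gamma$ with $\gamma\ge\alpha$. Either $\gamma=\zeta$ or $\gamma\le\alpha/\delta$, and in both cases $\gamma\beta\le\zeta$. Hence
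$$\nu_{A,\gamma}(\Delta)\le4\|S\|\|S^{-1}\|\le16 .$$

*Step 4: Conclusion.* For each $\gamma\in\Gamma$, apply Proposition 3.3 to the full transcript with $f=\operatorname{tr}$, $g=\widehat{\operatorname{tr}}$, and $s=c\theta r^{-4}$. The grid has at most $2/\theta$ points. For small $c$, the union of the exceptional events has probability at most $1/4$.

With probability at least $1/2$, none of these events occurs and (3.5) holds. Step 3 then gives
$$|\widehat{\operatorname{tr}}-\operatorname{tr}A|\ge\frac{s\delta}{32r}\ge c\,\theta\,r^{-15}\zeta^\theta\ge c\,\theta\,r^{-16}\varepsilon^\theta .$$
∎

## 4. Analysis of noisy Arnoldi

Let $R=(I-QQ^*)A$. The error of Algorithm 1.1 is
$$\widehat{\operatorname{tr}}_{\rm NA}-\operatorname{tr}A=\tau\Xi-\operatorname{tr}R,\qquad\Xi:=\sum_{j=1}^{k-b}q_j^*A\omega_{j+b}. \tag{4.1}$$
The vector $q_j$ depends only on $\omega_1,\dots,\omega_j$, so the summands of $\Xi$ are martingale differences. Therefore
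$$\mathbb E\,\Xi=0,\qquad\mathbb E\,\Xi^2\le\mathbb E\|Q^*A\|_{\rm F}^2\le\min\{\|A\|_{\rm F}^2,\,k\|A\|^2\}. \tag{4.2}$$
It remains to control the residual $R$.

### 4.1. A recursion for the residual

Let $d=\lceil k/b\rceil$, and assume that $(d-1)b<r\le k$. Write $E=A-[\![A]\!]_r$, and let $V$ contain the leading $r$ right singular vectors, so that $EV=0$.

Group $x_1,\dots,x_k$ into consecutive blocks $X_1,\dots,X_d$ of $b$ columns, the last possibly shorter. Then $X_l=O_l+\tau_l\Omega_l$, where $O_l$ is determined by the earlier blocks and $\Omega_l$ is a fresh standard normal matrix. We have $O_1=0$ and $\tau_1=1$. For $l>1$, we have $\|O_l\|=1$ and $\tau_l=\tau$.

Let $V_l$ be an orthonormal basis for the subspace of $\operatorname{range}(V)$ orthogonal to $X_1,\dots,X_{l-1}$. Set
$$M_l=V_l^*X_l,\qquad\xi_l=\tau_l^2\|M_l^\dagger\|_{\rm F}^2 .$$
Given the earlier blocks, $M_l/\tau_l$ is a fixed matrix plus a standard normal matrix. Almost surely, it has full rank and $n_l=r-(l-1)b$ rows, and $V_{d+1}$ is empty.

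**Proposition 4.1 (Residual).** *There are matrices $J_0=E,J_1,\dots,J_d$, with $J_l$ determined by the first $l$ blocks, such that*
$$\|R\|_{\rm F}\le\|J_d\|_{\rm F},\qquad|\operatorname{tr}R|\le\|E\|_*+\sqrt r\,\|J_d\|_{\rm F},$$
*and*
$$\mathbb E\big[\|J_l\|_{\rm F}^2\,\big|\,X_1,\dots,X_{l-1},M_l\big]\le\beta_l(1+\xi_l)\|J_{l-1}\|_{\rm F}^2 . \tag{4.3}$$
*Here $\beta_1=1$, and $\beta_l=1+\tau^{-2}$ for $l>1$.*

*Proof.* Define $T_0=I$ and
$$T_l=T_{l-1}(I-X_lM_l^\dagger V_l^*),\qquad J_l=ET_l.$$
We have $V_l(I-M_lM_l^\dagger)V_l^*=V_{l+1}V_{l+1}^*$ and $M_l^\dagger V_l^*V_{l+1}=0$. Induction on $l$ then gives
$$\operatorname{range}(I-T_l)\subseteq\operatorname{range}[X_1\ \cdots\ X_l],\qquad V^*T_l=V^*V_{l+1}V_{l+1}^*,\qquad T_lV_{l+1}=V_{l+1}.$$

Since $RX_l=0$ for every $l$ and $V^*T_d=0$, we obtain
$$R=RT_d=(I-QQ^*)J_d.$$
Also, $T_d$ fixes every vector orthogonal to $V$, so $J_d=E+J_dVV^*$. The last term has rank at most $r$. This proves the two bounds on $R$.

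Next, $J_{l-1}V_l=EV_l=0$. This identity implies that
$$\|J_l\|_{\rm F}^2=\|J_{l-1}\|_{\rm F}^2+\|J_{l-1}X_lM_l^\dagger\|_{\rm F}^2 .$$
It also implies that $J_{l-1}\Omega_l$ is independent of $M_l$, given the earlier blocks. The conditional mean of the last term is therefore
$$\|J_{l-1}O_lM_l^\dagger\|_{\rm F}^2+\tau_l^2\|J_{l-1}\|_{\rm F}^2\|M_l^\dagger\|_{\rm F}^2\le\beta_l\,\xi_l\,\|J_{l-1}\|_{\rm F}^2 .$$
This gives (4.3). ∎

### 4.2. The complete upper bounds

We use the negative second moment identity [19, Lem. A.4]. If $M$ has full column rank, then $\|M^\dagger\|_{\rm F}^2$ is the sum of the inverse squared distances from each column to the span of the others. The analogous identity holds for rows.

*Proof of Theorem 1.3(a).* If $N<r$, compute the trace exactly. Otherwise, take $k=r$ and $b=\lceil r/d\rceil$, so that $k+b\le m$. The number of blocks is at most $d$. Decreasing $d$ only strengthens the asserted error bound, so assume that it equals the number of blocks.

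Set $\tau=18r^{3/2}\varepsilon^{1/d}$. If $\tau>1$, return the average of $r+1$ independent samples of $\omega^*A\omega$ with $\omega$ standard normal. Its variance is at most $2\|A\|_{\rm F}^2/(r+1)\le2$, so its error is below $3\tau$ with probability at least $3/4$. This suffices.

If $\tau\le1$, run Algorithm 1.1. Each matrix $M_l/\tau_l$ has at least as many rows as columns. By the bound on the normal density, a column lies within distance $s$ of the span of the others with probability at most $s$. Let $\mathcal G$ be the event that all $r$ of these distances exceed $1/(12r)$. Then $\mathbb P(\mathcal G)\ge11/12$, and $1+\xi_l\le145r^3$ on $\mathcal G$.

The part of $\mathcal G$ that concerns block $l$ is determined by $M_l$. We may thus iterate (4.3) with these indicators inserted:
$$\mathbb E\big[\|J_d\|_{\rm F}^2\,\mathbf 1_{\mathcal G}\big]\le(145r^3)^d(2/\tau^2)^{d-1}\varepsilon^2\le\tau^2 .$$
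By Markov's inequality and (4.2), with probability at least $3/4$ we have both $\|J_d\|_{\rm F}\le\sqrt{12}\,\tau$ and $|\Xi|\le\sqrt{12r}$. Proposition 4.1 and (4.1) give
$$|\widehat{\operatorname{tr}}_{\rm NA}-\operatorname{tr}A|\le\varepsilon+2\sqrt{12r}\,\tau\le8\sqrt r\,\tau=144\,r^2\varepsilon^{1/d}.$$
∎

*Proof of Theorem 1.3(b).* Here $n_d=b-2$. For $l<d$, the column distances of $M_l/\tau_l$ are norms of Gaussian vectors in dimension $n_l-b+1\ge3$. By (2.1), the conditional mean of $\xi_l$ is at most $b/(n_l-b-1)$. For $l=d$, the row distances are norms in dimension $3$, and the conditional mean is at most $b-2$. The product from (4.3) telescopes:
$$\mathbb E\|R\|_{\rm F}^2\le(1+\tau^{-2})^{d-1}\,\frac{(r-1)(b-1)}{b-3}\,\|E\|_{\rm F}^2\le3r(1+\tau^{-2})^{d-1}\|E\|_{\rm F}^2 .$$

The error of $\widehat{\operatorname{tr}}_{\rm U}$ is $\tau\Xi+(\omega_0^*R\omega_0-\operatorname{tr}R)$. Given $\omega_1,\dots,\omega_k$, the second term has mean zero and variance at most $2\|R\|_{\rm F}^2$. The two terms are therefore centered and uncorrelated. Combine the last display with (4.2). ∎
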